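# Fast classification rates for almost every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study empirical risk minimization for the 0–1 loss, assuming neither a margin condition nor that the model contains the Bayes rule. Fix any feature distribution and any class of finite VC dimension $V$. We prove that for almost every regression function, in the sense of prevalence in $L_\infty$, the excess risk over the best member of the class is at most $D(n)/n$ up to logarithms, where $D(n)$ is the combinatorial discrepancy of the class. It is always at most $n^{-1/2-1/(2V)}$ up to logarithms, and the margin condition holds with every exponent $\kappa>(V+1)/2$. For each $V$ we construct a class and a feature distribution for which no estimator with values in the class improves this power of $n$. We also prove an oracle inequality with leading constant one for penalized empirical risk minimization. When the features have a bounded density, it applies to an unknown number of thresholds, for almost every continuous or Hölder regression function.

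*Mathematics Subject Classification:* Primary 62G20; secondary 62H30, 11K38.

*Key words:* Classification, margin condition, penalization, prevalence, discrepancy, Baire category, thresholds.

## 1 Introduction

Rates polynomially faster than $n^{-1/2}$ for empirical risk minimization in classification are derived from a margin condition; see [MT99], [Tsy04], [MN06] and, for the sharp minimax theory, [HWX26]. The condition requires the risk to grow like a power of the distance from its minimizer.

Mohammadi [Moh06] assumes it in an analysis of penalized empirical risk minimization. She obtains the rate $(\log n)/n$ for an unknown number of thresholds when the regression function is bounded away from zero. The same paper uses Baire's theorem to prove lower bounds at topologically typical distributions. Together, these two parts suggest a question. Must the margin condition be assumed, or does a typical distribution satisfy it automatically?

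Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$. Write $G$ for the law of $X$ and $m(x)=E(Y|X=x)$. We identify a classifier with the indicator $h:\mathcal X\to\{0,1\}$ of the set that it labels $1$. Its error probability is $L(h)$ and its empirical error is $L_n(h)$. For a class $\mathcal H$, the excess risk is $\Delta(h)=L(h)-\inf_{\mathcal H}L$. The margin condition with exponent $\kappa$ says that, for some $\eta>0$,
$$\Delta(h)\vee\Delta(h')\ge\eta\,G(h\ne h')^\kappa,\qquad h,h'\in\mathcal H.\tag{1.1}$$
Taking $h'$ to be a minimizer of $L$ gives its usual form.

Without (1.1), the known rate for a general VC class at a fixed distribution is $o(n^{-1/2})$; see [LC20] and [HX25]. Hanneke and Xu [HX25] show that in general no particular sequence $o(n^{-1/2})$ bounds the excess risk of empirical risk minimization at every distribution. Hanneke and Moran [HM26] prove the corresponding statement for arbitrary algorithms.

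We show that the distributions responsible for this form a null set. Our notion of null set is the standard substitute for Lebesgue measure zero in infinite dimensions [Chr72], [HSY92]. Define the discrepancy
$$D(n)=1\vee\max_{k\le n}\ \max_{x_1,\dots,x_k}\ \min_{\sigma\in\{-1,1\}^k}\ \sup_{h\in\mathcal H}\Big|\sum_{i=1}^k\sigma_ih(x_i)\Big|.$$
The classical Rademacher bound for the excess risk involves the *average* over the signs $\sigma$. Theorem 3.3 shows that for every VC class, every $G$ and almost every $m$, the *best* signs may be used instead: the excess risk is $O(D(n)\log^9n/n)$. Up to logarithms, this gives the following bounds.

| Class | Excess risk for almost every $m$ |
|---|---|
| VC dimension $V$ | $n^{-1/2-1/(2V)}$ |
| Semialgebraic sets of bounded complexity in $\mathbb R^d$, $d\ge2$ | $n^{-1/2-1/(2d)}$ |
| Axis-parallel decision trees of bounded size in $\mathbb R^d$ | $n^{-1}$ |

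Moreover, (1.1) holds for almost every $m$ with every $\kappa>(V+1)/2$. The power $1/2+1/(2V)$ is optimal for every $V$, in the worst case over classes and feature distributions, among estimators with values in the class.

That random perturbations separate a minimizer from its competitors is familiar from discrete optimization [BV06] and finite-dimensional optimization [DIL16]. Here the problem is infinite-dimensional, the perturbation must be uniformly bounded, and the separation must be quantified at all scales. We use the square-root coupling of Gaussian laws [OP82] to absorb most of the sampling noise into a Gaussian perturbation of $m$. We construct that perturbation from the determinant bound of [LSV86]. The link between discrepancy and Hilbert space factorization behind this construction is developed in [MNT20]. Prevalence was used for lower bounds in function estimation in [Fra13].

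Section 2 contains a general theorem for penalized estimators. Section 3 applies it to VC classes. Section 4 treats smooth regression functions and classifiers of bounded total variation, including thresholds. Section 5 proves the lower bound. It also shows that Baire category in the total variation topology gives a very different answer from measure.

Throughout, $G$ and $m$ are fixed as $n\to\infty$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(G)$, so $\|h-h'\|^2=G(h\neq h')$. Each class is assumed to have a countable subclass from which all its members arise as pointwise limits. Constants $C$ do not depend on $n$, on $m$, or on the model index $k$ used below. We have not optimized powers of logarithms.

## 2 A general bound for penalized risk minimization

Let $\mathbb B$ be a Banach space of bounded functions that maps continuously into $L_\infty(G)$.

**Definition** A set is *shy* if it lies in a Borel set $S\subset\mathbb B$ for which some tight probability measure $\mu$ satisfies $\mu(S-m_0)=0$ for all $m_0\in\mathbb B$. A property holds for *almost every* $m\in\mathbb B$ if the set of $m$ with $|m|\le1$ at which it fails is shy.

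Countable unions of shy sets are shy, and non-empty open sets are not. In finite dimensions, shy means Lebesgue null [HSY92].

Consider a class $\mathcal F$ of classifiers. Let $N(u)$ be either its $u$-bracketing number in $L_2(G)$, or the supremum over probability measures $Q$ of its $u$-covering number in $L_2(Q)$. Assume that
$$\Psi(\delta):=\int_0^\delta\sqrt{1+\log N(u)}\,du<\infty,$$
and let $\delta_n\ge n^{-1/2}$ solve $\Psi(\delta_n)=\sqrt n\,\delta_n^2$. If $\mathcal F$ has VC dimension at most $V\geq1$, then by [Hau95], for $n\ge3$,
$$\Psi(\delta)\le C\delta\sqrt{V\log n}\quad(\delta\ge n^{-1/2}),\qquad \delta_n^2\le CV\frac{\log n}{n}.\tag{2.1}$$

Since $L(h)=P(Y=1)-\langle m,h\rangle$, the excess risk in $\mathcal F$ is
$$\Delta(h)=\sup_{f\in\mathcal F}\langle m,f\rangle-\langle m,h\rangle.$$
This formula makes sense for every $m\in L_2(G)$. Let $W$ be the centered Gaussian process on $L_2(G)$ with covariance $\langle f,f'\rangle$, and set
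$$\Gamma_n(m):=E\sup_{h\in\mathcal F}\Big(\frac{W(h)}{\sqrt n}-\Delta(h)\Big).$$
The function $\Gamma_n$ is non-negative and Lipschitz on $L_2(G)$. For $s>0$ and $\mathcal F(s):=\{h\in\mathcal F:\Delta(h)<s\}$,
$$\frac{\operatorname{diam}\mathcal F(s)}{\sqrt{2\pi}}\le E\sup_{\mathcal F(s)}W\le\sqrt n\,\big(s+\Gamma_n(m)\big).\tag{2.2}$$
The first inequality holds because $E(W(h)\vee W(h'))=\|h-h'\|/\sqrt{2\pi}$.

We perturb $m$ by $\xi=\sum_ig_i\varphi_i$, where the $g_i$ are independent standard normal variables and $\sum_i\|\varphi_i\|^2<\infty$. For $u\in\ell_2$ write $\Phi u=\sum_iu_i\varphi_i$, and define
$$\varepsilon_n:=\sup_{h\in\mathcal F}\ \inf_{u\in\ell_2}\Big(\frac{|u|}{\sqrt n}+\|h-\Phi u\|\Big).$$
Thus $\varepsilon_n$ measures how well the classifiers are approximated by the reproducing kernel space of $\xi$.

**Lemma 2.1** *For every $m_0\in L_2(G)$,*
$$E\,\Gamma_n(m_0+\xi)\le C\,\Psi(\varepsilon_n)/\sqrt n.$$

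**Proof** Let $S=\Phi\Phi^*$ be the covariance operator of $\xi$, and put
$$T=(S+I/n)^{1/2}-S^{1/2}.$$
Take $W$ independent of $\xi$. The process $\langle\xi,h\rangle+W(h)/\sqrt n$ has the same law as
$$W\big((S+I/n)^{1/2}h\big)=W(S^{1/2}h)+W(Th).$$
The process $\langle\xi,h\rangle$ has the same law as $W(S^{1/2}h)$. Therefore
$$\begin{aligned}
E\,\Gamma_n(m_0+\xi)&=E\sup_h\big[\langle m_0,h\rangle+W(S^{1/2}h)+W(Th)\big]-E\sup_h\big[\langle m_0,h\rangle+W(S^{1/2}h)\big]\\
&\le E\sup_hW(Th).
\end{aligned}$$
For $x>0$,
$$\sqrt{x+1/n}-\sqrt x\le\min\Big(\frac1{\sqrt n},\frac1{2n\sqrt x}\Big).$$
Hence $\|T\|\le n^{-1/2}$ and $\|T\Phi\|=\|TS^{1/2}\|\le1/(2n)$. Writing $h=\Phi u+(h-\Phi u)$, we obtain $\|Th\|\le\varepsilon_n/\sqrt n$ on $\mathcal F$. Also, $\|Th-Th'\|\le\|h-h'\|/\sqrt n$. Dudley's entropy bound now gives $E\sup_hW(Th)\le C\Psi(\varepsilon_n)/\sqrt n$. □

Next we transfer bounds on $\Gamma$ to the empirical process
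$$v_n(h):=\frac1n\sum_{i=1}^nY_ih(X_i)-\langle m,h\rangle,$$
whose increments are those of $L-L_n$. For $\mathcal T\subset\mathcal F$, let $Z(\mathcal T)=\sup_{h,h'\in\mathcal T}|v_n(h)-v_n(h')|$. We use three standard inequalities, all with universal constants.

- The local maximal inequality ([vdVW96], Lemma 3.4.2, for bracketing; [vdVW11], Theorem 2.1, for uniform entropy) gives
$$E\sup_{\|h-h'\|\le\delta_n}|v_n(h)-v_n(h')|\le C\delta_n^2.\tag{2.3}$$
- For finite $\mathcal T$, Bernstein's inequality, generic chaining and the majorizing measure theorem ([Tal05], Theorems 1.2.7 and 2.1.1) give
$$EZ(\mathcal T)\le C\Big(\frac{E\sup_{\mathcal T}W}{\sqrt n}+\frac{\log|\mathcal T|}n\Big).\tag{2.4}$$
- By Talagrand's inequality [Bou02], with probability at least $1-e^{-x}$,
$$Z(\mathcal T)\le2EZ(\mathcal T)+C\Big(\operatorname{diam}(\mathcal T)\sqrt{\frac xn}+\frac xn\Big).\tag{2.5}$$

**Lemma 2.2** *Let $|m|\le1$, $n\ge3$ and $1\le n'\le n/\log^2n$. With probability at least $1-n^{-3}$, for all $h,h'\in\mathcal F$,*
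$$|v_n(h)-v_n(h')|\le C\,\frac{(\Delta(h)\vee\Delta(h'))+\Gamma_{n'}(m)}{\sqrt{\log n}}+C\Big(\delta_n^2+\frac{\log n}n\Big).$$

**Proof** Fix $s>0$ and put $w=\sqrt{n'}(s+\Gamma_{n'}(m))$. A maximal subset $\mathcal T$ of $\mathcal F(s)$ with mutual distances exceeding $\delta_n$ satisfies
$$\log|\mathcal T|\le\log N(\delta_n/2)\le4\Psi(\delta_n)^2/\delta_n^2=4n\delta_n^2.$$
By (2.2)–(2.4), $EZ(\mathcal F(s))\le C(w/\sqrt n+\delta_n^2)$ and $\operatorname{diam}\mathcal F(s)\le Cw$. Apply (2.5) with $x=5\log n$, and note that
$$w\sqrt{\frac{\log n}{n}}\le\frac{s+\Gamma_{n'}(m)}{\sqrt{\log n}}.$$
Take a union bound over $s=2^i/n$, $i\ge0$, up to the first value exceeding $1$. For given $h,h'$, use the least such $s$ that exceeds $\Delta(h)\vee\Delta(h')$. □

Now let $\mathcal H$ carry a complexity $K:\mathcal H\to\{1,2,\dots\}$. Put $\mathcal H_k=\{h:K(h)\le k\}$, and suppose $\mathcal H_1\neq\emptyset$. Denote the above quantities for $\mathcal F=\mathcal H_k$ by $\Psi_k$, $\delta_{n,k}$, $\varepsilon_{n,k}$, $\Delta_k$ and $\Gamma_{n,k}$. A penalized empirical risk minimizer is any
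$$\hat h_n\in\arg\min_{h\in\mathcal H}\{L_n(h)+\lambda_nK(h)\}.$$
For $K\equiv1$ it is an ordinary empirical risk minimizer.

**Theorem 2.3** *Suppose that $\xi$ has a tight law on $\mathbb B$. Let $(r_n)_{n\ge3}$ be such that $nr_n$ is non-decreasing and*
$$\frac{\Psi_k(\varepsilon_{n,k})}{\sqrt n}+\delta_{n,k}^2\le Ckr_n,\qquad n\ge3,\quad k=1,2,4,\dots.\tag{2.6}$$
*Take $\lambda_n\ge r_n\log^5n$. Then for almost every $m\in\mathbb B$ and all $n\ge n_0(m)$, with probability at least $1-n^{-2}$, every penalized empirical risk minimizer satisfies*
$$L(\hat h_n)\le\inf_{h\in\mathcal H}\{L(h)+2\lambda_nK(h)\}.\tag{2.7}$$

**Proof** Let $\Omega$ be the set of $m\in\mathbb B$ such that, for all large $J$,
$$\Gamma_{2^J,k}(m)\le k\,r_{2^J}J^{5/2}\qquad\text{for }k=1,2,4,\dots,4^J.\tag{2.8}$$
It is Borel, because each $\Gamma_{n,k}$ is continuous. Fix $m_0\in\mathbb B$. By Lemma 2.1 and Markov's inequality, $m_0+\xi$ violates (2.8) at a given $J$ with probability at most $C(2J+1)J^{-5/2}$. This is summable, so $m_0+\xi\in\Omega$ almost surely. Thus the complement of $\Omega$ is shy.

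Fix $m\in\Omega$ with $|m|\le1$, and write $\lambda=\lambda_n$. Let $n'$ be the largest power of two not exceeding $n/\log^2n$. Then $r_{n'}\le2r_n\log^2n$. Also $r_n\ge1/(Cn)$ by (2.6). Uniformly over powers of two $k\le2n+2$, it follows that
$$\Gamma_{n',k}(m)+\delta_{n,k}^2+\frac{\log n}n\le Ckr_n\log^{9/2}n=o(\lambda k).$$
By Lemma 2.2, for large $n$ and with probability at least $1-n^{-2}$, all these $k$ satisfy
$$|v_n(h)-v_n(h')|\le\tfrac1{16}\big[(\Delta_k(h)\vee\Delta_k(h'))+\lambda k\big],\qquad h,h'\in\mathcal H_k.$$
We work on this event and assume, as we may, that $\lambda\ge1/n$.

Comparison with a member of $\mathcal H_1$ gives $K(\hat h_n)\le n+1$. Fix $h\in\mathcal H$. We may suppose that $K(h)\le n$ and $L(h)\le L(\hat h_n)$, since otherwise there is nothing to prove. Let $k$ be the least power of two with $k\ge K(h)\vee K(\hat h_n)$. For every $h'\in\mathcal H_k$, the definition of $\hat h_n$ gives
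$$L(\hat h_n)-L(h')\le\lambda\big(K(h')-K(\hat h_n)\big)+\tfrac1{16}\big[(\Delta_k(\hat h_n)\vee\Delta_k(h'))+\lambda k\big].$$
Letting $\Delta_k(h')\to0$ yields $\Delta_k(\hat h_n)\le2\lambda k$, and hence also $\Delta_k(h)\le2\lambda k$. Now take $h'=h$. Since $k\le2(K(h)+K(\hat h_n))$,
$$L(\hat h_n)-L(h)\le\lambda\big(K(h)-K(\hat h_n)\big)+\tfrac3{16}\lambda k\le2\lambda K(h).\qquad\square$$

The last step uses a separate margin inequality in each of a family of nested models, an idea studied in [AB11].

**Corollary 2.4** *In Theorem 2.3, let $K\equiv1$ and $r_n=O(n^{-1/2-a}\log^bn)$, where $a>0$. Then almost every $m\in\mathbb B$ satisfies (1.1) for every $\kappa>\frac12+\frac1{4a}$, with $\eta=\eta(m,\kappa)>0$.*

**Proof** Take $m\in\Omega$ and $0<a'<a$. Put $\delta=\|h-h'\|$ and $s=\Delta(h)\vee\Delta(h')$, and assume $\delta>0$. By (2.2) and (2.8),
$$\delta\le\sqrt{2\pi n}\,s+n^{-a'}$$
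for all powers of two $n\ge n_1(m,a')$. The least such $n$ with $n^{-a'}\le\delta/2$ is at most a constant multiple of $\delta^{-1/a'}$. Hence $s\ge\eta\,\delta^{1+1/(2a')}$. Finally, $\delta^2=G(h\ne h')$. □

These results can be read as statements about perturbations. Start from any $m_0\in\mathbb B$ with $\|m_0\|_\infty<1$. Add $\xi$, conditioned to lie in an arbitrarily small ball around zero. With probability one, the resulting distribution has the stated properties.

## 3 An application: VC classes and discrepancy

In this section $G$ is arbitrary, $\mathbb B=L_\infty(G)$, and $\mathcal H$ has VC dimension $1\le V<\infty$. Constants may depend on $V$. Let $B(k)$ denote either of the non-decreasing sequences
$$D(k)\qquad\text{or}\qquad k^{1/2-1/(2V)}.$$

**Lemma 3.1** *For every probability measure $Q$ and every $k\ge1$, there are fewer than $k$ members of $\mathcal H$ whose linear span is within squared $L_2(Q)$-distance $CB(k)^2/k$ of every $h\in\mathcal H$.*

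**Proof** For $B(k)=k^{1/2-1/(2V)}$, take the span of a net. By [Hau95], a subset of $\mathcal H$ with squared distances exceeding $t\in(0,1]$ has at most $Ct^{-V}$ members.

Let $B=D$. The determinant bound of [LSV86] states that, for every $k\times k$ matrix $A$, some set of its columns has discrepancy at least $\frac12|\det A|^{1/k}$. Here the discrepancy of a set of columns is the least supremum norm of their signed sums. Consequently,
$$|\det(h_i(x_j))_{i,j\le k}|\le(2D(k))^k$$
for all $h_i\in\mathcal H$ and $x_j\in\mathcal X$. The Cauchy–Binet formula gives
$$\det\Big(\int h_ih_j\,dQ\Big)_{i,j\le k}=\frac1{k!}\int\det(h_i(x_j))^2\,dQ^k\le\Big(\frac{4eD(k)^2}k\Big)^k.$$
If the lemma failed with $C=4e$, we could choose $h_1,\dots,h_k$ successively, each at squared distance more than $4eD(k)^2/k$ from the span of its predecessors. The Gram determinant is the product of these squared distances, which contradicts the display. □

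An orthonormal basis of such a span need not be uniformly small, whereas we need a bounded perturbation. We therefore use the basis only on the half of the space where it is well behaved, and repeat on the remainder.

**Lemma 3.2** *Let $n=2^J$, $J\ge1$. There are finitely many functions $\varphi_i$ with the following properties.*

1. *$\sum_i\varphi_i^2\le1$ everywhere.*
2. *They are all constant on the cells of a partition with at most $e^{CJ}$ cells.*
3. *For every $h\in\mathcal H$ there is $u$ such that*
$$|u|^2\le CJ^3B(n)^2,\qquad\Big\|h-\sum_iu_i\varphi_i\Big\|^2\le CB(n)^2/n.$$

**Proof** First fix a probability measure $Q$. Let $U_j\subset L_2(Q)$ be the sum of the spans in Lemma 3.1 for $k=1,2,4,\dots,2^j$. Then $U_0=\{0\}$ and $\dim U_j\le2^{j+1}$. Let $\Pi_j$ be the orthogonal projection onto $U_j$.

For $1\le j\le J$, choose an orthonormal basis $(e_{jl})_l$ of $U_j\ominus U_{j-1}$, represented by linear combinations of the chosen classifiers. Set
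$$\psi_{jl}=(4J2^j)^{-1/2}e_{jl}.$$
Then $\int\sum_{j,l}\psi_{jl}^2\,dQ\le1/2$, so
$$Q\Big(\sum_{j,l}\psi_{jl}^2\le1\Big)\ge\frac12.\tag{3.1}$$
The coefficients of $\Pi_Jh$ in the system $(\psi_{jl})$ have sum of squares
$$4J\sum_{j=1}^J2^j\|\Pi_jh-\Pi_{j-1}h\|_Q^2\le4J\sum_{j=1}^J2^j\|h-\Pi_{j-1}h\|_Q^2\le CJ^2B(n)^2.\tag{3.2}$$
Moreover, $\|h-\Pi_Jh\|_Q^2\le CB(n)^2/n$.

Start with $\mathcal X_1=\mathcal X$. At step $i=1,\dots,J$, carry out this construction for $Q=G(\cdot|\mathcal X_i)$. Let $\mathcal A_i$ be the part of $\mathcal X_i$ on which $\sum\psi_{jl}^2\le1$. Keep the functions $\psi_{jl}1_{\mathcal A_i}$, and put $\mathcal X_{i+1}=\mathcal X_i\setminus\mathcal A_i$. Stop if this set is null. By (3.1), $G(\mathcal X_i)\le2^{1-i}$.

The $\mathcal A_i$ are disjoint, so the functions kept have property 1. On each $\mathcal A_i$, approximate $h$ by the projection from step $i$. Summing (3.2) over the steps bounds $|u|^2$. The squared error is at most
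$$\sum_i2^{1-i}\,\frac{CB(n)^2}{n}+2^{-J}.$$
This proves property 3.

All the functions kept are determined by the values of at most $J2^{J+1}$ classifiers. The dual class has VC dimension less than $2^{V+1}$ [Ass83]. By Sauer's lemma, these classifiers generate at most $(J2^{J+1}+1)^{2^{V+1}}$ cells. This proves property 2. □

**Theorem 3.3** *Let $\mathcal H$ have VC dimension $1\le V<\infty$, and let $G$ be any distribution. Almost every $m\in L_\infty(G)$ has the following two properties.*

*(a) For all $n\ge n_0(m)$, with probability at least $1-n^{-2}$, every empirical risk minimizer over $\mathcal H$ satisfies*
$$\Delta(\hat h_n)\le2\min\Big\{\frac{D(n)}n,\ n^{-\frac12-\frac1{2V}}\Big\}\log^9n.$$

*(b) The margin condition (1.1) holds for every $\kappa>(V+1)/2$.*

**Proof** Fix one of the two choices of $B$. Let $\xi_J=\sum_ig_{Ji}\varphi_{Ji}$ be formed from the functions of Lemma 3.2 for $2^J$, independently over $J$. Properties 1 and 2 give $E\|\xi_J\|_\infty\le C\sqrt J$. Hence
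$$\xi=\sum_{J\ge1}J^{-2}\xi_J$$
converges almost surely in a separable closed subspace of $L_\infty(G)$, and its law is tight.

For $2^J\le n<2^{J+1}$, approximate $h$ using only block $J$. Property 3 gives
$$\varepsilon_n\le CB(n)n^{-1/2}\log^{7/2}n.$$
By (2.1), condition (2.6) holds with $K\equiv1$ and $r_n=B(n)\log^4n/n$. Theorem 2.3, applied to both choices of $B$, gives (a). Corollary 2.4 with $a=1/(2V)$ gives (b). □

Since $0\le\Delta\le1$, the bound in (a) also holds in expectation, up to an added $n^{-2}$. By the Borel–Cantelli lemma, it holds for all large $n$ along almost every sample sequence.

**Corollary 3.4** *Let $G$ be any distribution on $\mathbb R^d$. For each of the following classes and almost every $m\in L_\infty(G)$, empirical risk minimization satisfies the stated bound.*

*(a) For sets defined by a bounded number of polynomial inequalities of bounded degree, with $d\ge2$,*
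$$E\Delta(\hat h_n)=O(n^{-1/2-1/(2d)}\log^{10}n).$$

*(b) For decision trees with axis-parallel splits and a bounded number of leaves,*
$$E\Delta(\hat h_n)=O(n^{-1}\log^{d+9}n).$$

**Proof** In (a), any $k$ of the sets generate $O(k^d)$ cells. By [MWW93], this implies $D(n)=O(n^{1/2-1/(2d)}\sqrt{\log n})$. In (b), each classifier is a disjoint union of a bounded number of boxes, and boxes have discrepancy $O(\log^dn)$; see [Nik17]. □

In (a), the power of $n$ depends only on the dimension of the features, however many parameters the class has.

## 4 Total variation and thresholds

The improvement on $n^{-1/2}$ persists within spaces of smooth regression functions. Let $\mathcal X=[0,1]^d$, and let $G$ have a bounded density. Take $\mathbb B=C^\beta([0,1]^d)$, $\beta\ge0$, where $C^0$ is the space of continuous functions. Write $TV(h)$ for the total variation of $h$, extended by zero to $\mathbb R^d$.

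**Theorem 4.1** *Let $G$ have a bounded density, and put $a=1/(2d+4\beta)$.*

*(a) Suppose that, for every $k$, the class $\mathcal H_k$ has VC dimension at most $Ck$ and its members satisfy $TV(h)\le Ck$. Take $\lambda_n=n^{-1/2-a}\log^8n$. Then for almost every $m\in C^\beta$ and all large $n$, inequality (2.7) holds with probability at least $1-n^{-2}$.*

*(b) Let $d\ge2$. Suppose that $TV$ is bounded on $\mathcal H$, and that the bracketing numbers of $\mathcal H$ satisfy $\log N(u)\le Cu^{-2\rho}$ with $0<\rho<1$. Then for almost every $m\in C^\beta$, empirical risk minimization satisfies*
$$E\Delta(\hat h_n)=O\big(n^{-1/2-(1-\rho)a}\log^8n\big).$$

**Proof** Take an orthonormal basis $(e_{jl})_{j\ge1,l}$ of $L_2(\mathbb R^d)$ consisting of compactly supported wavelets of smoothness greater than $\beta$. Include the scaling functions in level $1$. Keep the $O(2^{jd})$ functions of level $j$ whose supports meet the cube, and set
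$$\varphi_{jl}=j^{-2}2^{-j(\beta+d/2)}e_{jl}.$$
Within a level the supports have bounded overlap. The level-$j$ part of $\xi$ therefore has $C^\beta$-norm at most $Cj^{-2}\max_l|g_{jl}|$, whose expectation is $O(j^{-3/2})$. Thus $\xi$ has a tight law on $C^\beta$.

Let $\Pi_j$ be the projection onto levels at most $j$. The wavelet Jackson inequality [Coh03] gives, in Lebesgue norms,
$$\|h-\Pi_jh\|_2^2\le C\sup_{|t|\le2^{-j}}\|h(\cdot+t)-h\|_2^2\le C\,TV(h)\,2^{-j}.$$
The second inequality holds because $h$ is an indicator, so the squared $L_2$-norm of its increment equals the $L_1$-norm.

Suppose $TV(h)\le Ck$. Then $\Pi_Jh=\Phi u$, where
$$|u|^2\le Ck\sum_{j\le J}j^42^{j(2\beta+d-1)}\le CkJ^52^{J(2\beta+d-1)}.$$
Choose $2^{J(2\beta+d)}$ of order $n$. Since $G$ has a bounded density,
$$\varepsilon_{n,k}\le C\sqrt k\,n^{-a}\log^{5/2}n.$$

In case (a), (2.1) shows that (2.6) holds with $r_n=n^{-1/2-a}\log^3n$.

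In case (b), take $K\equiv1$. Here $\Psi(\delta)\le C\delta^{1-\rho}$ for $\delta\le1$, and $\delta_n^2\le Cn^{-1/(1+\rho)}$. Since $1+\rho<d$,
$$\frac1{1+\rho}=\frac12+\frac{1-\rho}{2(1+\rho)}>\frac12+(1-\rho)a.$$
So (2.6) holds with $r_n=n^{-1/2-(1-\rho)a}\log^3n$. In both cases, apply Theorem 2.3. □

Part (b) covers the boundary fragments of [MT99] with smoothness $\alpha>d-1$, for which $\rho=(d-1)/\alpha$. Part (a) covers the threshold estimator of [Moh06], with a larger penalty weight.

**Corollary 4.2** *Let $G$ have a bounded density on $[0,1]$. Let $\mathcal H$ consist of the right-continuous classifiers with finitely many thresholds, and let $K(h)$ be one plus the number of thresholds. Take*
$$\lambda_n=n^{-\frac{1+\beta}{1+2\beta}}\log^8n.$$
*Then for almost every $m\in C^\beta$ and all large $n$, with probability at least $1-n^{-2}$,*
$$L(\hat h_n)\le\inf_{h\in\mathcal H}\{L(h)+2\lambda_nK(h)\}.$$

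In particular, for almost every continuous regression function, each threshold costs at most $2\log^8n/n$. No jump of $m$ is needed, and the Bayes rule may have infinitely many thresholds.

## 5 Lower bounds

In this section, estimators take values in $\mathcal H$. Some such restriction is needed: if the Bayes risk is smaller than $\inf_{\mathcal H}L$, a consistent rule that may leave $\mathcal H$ eventually has negative expected excess risk.

We use the following two-point bound. The Kullback–Leibler divergence between the sample laws under $m$ and $m'$ is at most
$$n\int\frac{(m-m')^2}{1-m'^2}\,dG.\tag{5.1}$$
If this is at most $1$, Pinsker's inequality bounds their total variation distance by $3/4$. The two error probabilities of any test then sum to at least $1/4$.

### 5.1 Optimality of the exponent

We construct a class in which two classifiers can be nearly tied at infinitely many scales. There are so many nearly orthogonal ways to place a tie that no bounded perturbation breaks most of them.

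**Theorem 5.1** *Let $V\ge1$ and $b_n\to\infty$. There are a countable space $\mathcal X$, a distribution $G$ and a class $\mathcal H$ of VC dimension $V$ with the following property. For every sequence of estimators $\hat h_n\in\mathcal H$, the set*
$$S=\Big\{m:\ \|m\|_\infty<1,\ \limsup_{n\to\infty}\,b_n\,n^{\frac12+\frac1{2V}}E_m\Delta(\hat h_n)=\infty\Big\}$$
*is not shy in $L_\infty(G)$.*

**Proof** *The class.* Let $7\le q_1<q_2<\cdots$ be primes, to be chosen below. Let $\mathcal A_j$ be the set of affine maps $\mathbb F_{q_j}^{V-1}\to\mathbb F_{q_j}$. A node of level $j$ is a sequence $t=(f_1,\dots,f_{j-1})$ with $f_i\in\mathcal A_i$. There are $M_j=\prod_{i<j}q_i^V$ such nodes.

Give each node $t$ of level $j$ its own copy $\mathcal X_t$ of $\mathbb F_{q_j}^{V-1}\times\mathbb F_{q_j}$. Let $\mathcal X$ be the disjoint union of these copies. An infinite sequence $(f_j)$ defines a classifier, namely the union over $j$ of the graph of $f_j$ in $\mathcal X_{(f_1,\dots,f_{j-1})}$. Let $\mathcal H$ be the class of all these classifiers.

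A shattered set is contained in one classifier, so it lies along one branch. It cannot meet two nodes, because the value $1$ at a point of the deeper node determines all values in the shallower one. It therefore lies on one graph in one node. Among $V+1$ points of a graph, one is an affine combination of the others, and so belongs to every graph containing them. Conversely, $V$ affinely independent points of a graph are shattered. Thus the VC dimension is $V$.

*The feature distribution.* Give each point of level $j$ the mass
$$w_j=\frac{2^{-j}}{M_jq_j^V}.$$
A graph of level $j$ has $s_j=q_j^{V-1}$ points. Set $n_j=\lfloor1/(16M_j^2w_j)\rfloor$. As $q_j\to\infty$ with the earlier primes fixed, $n_j^{1/2+1/(2V)}w_j\sqrt{s_j}$ tends to a positive constant. We can therefore choose the primes successively so that
$$n_j\ge j,\qquad b_{n_j}n_j^{\frac12+\frac1{2V}}w_j\sqrt{s_j}\ge j,\qquad q_{j+1}\ge32/w_j.\tag{5.2}$$
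The part of any classifier in levels beyond $j$ then has mass
$$\sum_{i>j}s_iw_i\le\frac1{q_{j+1}}\le\frac{w_j}{32}.\tag{5.3}$$

*Random ties.* Let $\omega=(f_j,\sigma_j)_{j\ge1}$ have independent coordinates, uniform on $\mathcal A_j\times\{-1,1\}$. Put $\gamma_j=\min\{1/8,\sqrt{M_j/s_j}\}$. In every node of level $j$, define
$$m_\omega=\begin{cases}\frac12+\sigma_j\gamma_j&\text{on the graph of }f_j,\\[2pt] \frac12-\sigma_j\gamma_j&\text{on the graph of }f_j+1,\\[2pt] -\frac12&\text{elsewhere.}\end{cases}$$
Fix any $\zeta$ with $\|\zeta\|_\infty\le1/16$. Let $m=m_\omega+\zeta$, so that $|m|\le11/16$. We claim that, for every $j$,
$$P_\omega\Big(E_m\Delta(\hat h_{n_j})\ge\frac{w_j\sqrt{s_j}}{128}\Big)\ge\frac14.\tag{5.4}$$

Drop the index $j$. For a node $t$ of that level, let $\zeta_t$ be the restriction of $\zeta$ to $\mathcal X_t$, and set
$$R_t=\sum_{z\in\mathbb F_q^{V-1}}\big[\zeta_t(z,f(z))-\zeta_t(z,f(z)+1)\big].$$
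The values $f(z)$ are uniform and pairwise independent. The summands are therefore centered, pairwise independent and bounded by $1/8$. Hence $ER_t^2\le s/64$.

Call $f$ *good* if $|R_t|\le\gamma s$ for all $M$ nodes $t$. If $\gamma=1/8$, every $f$ is good. Otherwise, Chebyshev's inequality and a union bound show that $f$ is good with probability at least $63/64$.

Fix a good $f$ and all coordinates of $\omega$ at the other levels. Call the graph of $f$ *correct* if $\sigma=1$, and that of $f+1$ correct if $\sigma=-1$. In each node, the integral of $m$ over the correct graph is at least $5sw/16$. It exceeds the integral over the other graph of the pair by at least
$$2\gamma sw-w|R_t|\ge\gamma sw.$$
Any further graph meets the pair in at most $2s/q$ points. Its integral is thus at most
$$sw\Big[\frac2q\cdot\frac{11}{16}-\Big(1-\frac2q\Big)\frac7{16}\Big]\le0.$$
So the correct graph beats every other graph by at least $\gamma sw\ge w\sqrt s/8$.

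Suppose a classifier uses an incorrect graph at this level. Keep its earlier graphs, substitute the correct one, and continue along any branch. By (5.3), the risk decreases by at least $w\sqrt s/8-w/16$. The excess risk of the original classifier is therefore at least $w\sqrt s/16$.

The regression functions for $\sigma=\pm1$ differ by $2\gamma$ on a set of mass $2sMw$. At sample size $n_j$, the quantity (5.1) is at most
$$16n_j\gamma^2sMw\le16n_jM^2w\le1.$$
For at least one value of $\sigma$, the estimator consequently uses an incorrect graph with probability at least $1/8$. This proves (5.4).

*Conclusion.* By the reverse Fatou lemma, the events in (5.4) occur infinitely often with probability at least $1/4$. By (5.2),
$$P_\omega(m_\omega+\zeta\in S)\ge\tfrac14\qquad\text{whenever }\|\zeta\|_\infty\le\tfrac1{16}.\tag{5.5}$$
For each $n$, the expected excess risk is continuous in $m$ for the $L_1(G)$-norm. So $S$ is Borel, and the event in (5.5) is jointly measurable in $(\omega,\zeta)$.

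Let $\mu$ be any tight probability measure on $L_\infty(G)$. Some ball of radius $1/16$, with center $\zeta_0$ say, has positive measure. By (5.5) and Fubini's theorem, there is an $\omega$ such that
$$\mu\{\zeta:\ m_\omega+\zeta-\zeta_0\in S\}>0.$$
Thus $\mu$ charges a translate of $S$, and $S$ is not shy. □

Taking $b_n=\log n$ and using Theorem 3.3, we obtain the exact exponent.

**Corollary 5.2** *Fix $V\ge1$. Consider the numbers $\tau$ with the following property: for every class $\mathcal H$ of VC dimension $V$ and every $G$, some sequence of estimators in $\mathcal H$ has expected excess risk $O(n^{-\tau})$ for almost every $m\in L_\infty(G)$. The supremum of these numbers is*
$$\frac12+\frac1{2V}.$$
*Empirical risk minimization attains every smaller $\tau$.*

This is a worst-case statement over classes and feature distributions. We do not claim that $D(n)/n$ is the exact rate for each individual class.

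### 5.2 Baire category in threshold estimation

Let $G$ be uniform on $[0,1]$, and let $\mathcal H=\{1_{[a,1]}:0\le a\le1\}$. Here $D(n)=1$, so Theorem 3.3 gives the rate $1/n$, up to logarithms, for almost every $m$.

Now equip $\mathcal M=\{m:|m|\le1\}$ with the $L_1$-metric. This space is complete, and its topology is that of total variation between the laws of $(X,Y)$. The category method of [Moh06], Theorem 5.5, then leads to the opposite conclusion.

**Theorem 5.3** *For this $G$ and $\mathcal H$, any positive $b_n\to\infty$ and any estimators $\hat h_n\in\mathcal H$, the set of $m$ with*
$$\limsup_{n\to\infty}b_n\sqrt n\,E_m\Delta(\hat h_n)=\infty$$
*is comeager in $\mathcal M$.*

**Proof** The sets $\mathcal M_k=\{m:b_n\sqrt n\,E_m\Delta(\hat h_n)\le k\text{ for all }n\}$ are closed. It suffices to show that they have empty interior.

Suppose that $m$ is an interior point of $\mathcal M_k$, and let $a^*$ be an optimal threshold for $m$. Compress the horizontal axis by the factor $1-\delta$. At the image of $a^*$, insert an interval $I$ of length $\delta$ on which the function is zero. The resulting $\tilde m$ tends to $m$ in $L_1$ as $\delta\to0$, so it is an interior point for some $\delta>0$. Every point of $I$ is an optimal threshold for $\tilde m$.

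Put $m_\pm=\tilde m\pm(4\sqrt n)^{-1}1_I$, and let $\Delta_\pm$ be the corresponding excess risks. For large $n$, both functions lie in $\mathcal M_k$, and (5.1) is at most $1$. For every $a$,
$$\Delta_+(1_{[a,1]})+\Delta_-(1_{[a,1]})\ge\frac{|I\cap[0,a)|+|I\cap[a,1]|}{4\sqrt n}=\frac\delta{4\sqrt n}.$$
The total variation distance between the sample laws is at most $3/4$, so the two expected excess risks sum to at least $\delta/(16\sqrt n)$. Hence $b_n\delta\le32k$ for all large $n$, a contradiction. □
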